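\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\st}{\mathbf{st}}
\newcommand{\err}{\mathbf{err}}
\newcommand{\eps}{\varepsilon}

\title{Characterizing Templates via Affine Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which numerical abstract domains affine programs over the reals can be analyzed without loss. Our domains consist of all finite conjunctions of constraints from a given family, applied to arbitrary tuples of variables. An analysis is \emph{complete} for a domain if it is sound, always terminates, and proves every safety property that has an inductive invariant in the domain. Gawlitza and Monniaux gave such an analysis for every finite set of linear templates. We prove a converse for semialgebraic families. If the hypersurfaces that separate the interiors of the constraints from their exteriors depend on two or more parameters, then no complete analysis exists, even for one fixed affine loop whose initial state is the input. Two dichotomies follow. A translation-invariant semialgebraic family of convex constraints has a complete analysis, for programs with real algebraic coefficients, if and only if it uses finitely many linear templates on each affine subspace. A semialgebraic set of polynomial templates has one if and only if it reduces to finitely many polynomials, in a sense that we make explicit. For infinite template sets that are not semialgebraic, both outcomes occur: the templates $x_1+2^kx_2$, $k\in\N$, have no complete analysis, whereas a suitable sparser sequence has one.
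\end{abstract}

\section{Introduction}

\paragraph{Motivation}
An abstract interpreter \cite{CC77} proves a program safe by finding an inductive invariant of a prescribed shape. It can fail because no invariant of that shape exists, or because it overlooks one. The second kind of failure is usually caused by widening.

For the template linear constraint domains \cite{SSM05} the second kind can be ruled out. Here the invariants have the form $Tx\le d$ for a fixed matrix $T$. Gawlitza and Monniaux \cite{GM11} compute the least such invariant of an affine program exactly, abstracting only at loop heads, and show that the resulting reachability problem is $\Pi^p_2$-complete.

The price is that $T$ must be chosen beforehand. Take the C-code
\begin{center}
\verb|x = 0; y = 0; while (choice()) { x = x + 1; y = y + 8; }|
\end{center}
The invariant $y\le 8x$ needs a row of its own, and another constant in the program would need another row. One would therefore like to admit infinitely many rows, as in the domain with two variables per inequality (TVPI) \cite{SKH02} or in the logahedra \cite{HK09}, whose coefficients are powers of two. One might also admit curved constraints, such as ellipsoids. The domain of all convex polyhedra \cite{CH78} was recently shown to be undecidable \cite{Mon26}. This leaves open how far beyond a finite template matrix an exact method can go.

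\paragraph{Our Contribution}
We study domains that consist of all finite conjunctions of constraints from a family $\Gamma$. Programs are affine, with real variables and real algebraic coefficients.
\begin{itemize}
\item Let $\Gamma$ be any semialgebraic family, convex or not. We call a hypersurface that separates the interior of a constraint from its exterior a \emph{wall}. If the walls depend on at least two parameters, then $\Gamma$ has no complete analysis (Theorem~\ref{t:walls}). One fixed loop with rational coefficients suffices. Otherwise the walls are made of level sets of finitely many, possibly non-linear, template functions (Corollary~\ref{c:levels}).
\item For semialgebraic families that are convex and translation-invariant, we obtain an exact converse of the result of \cite{GM11}. A complete analysis exists if and only if the family uses finitely many linear templates on each affine subspace (Theorem~\ref{t:convex}).
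\item Non-linear templates are named in \cite{GM11} as a direction for further work. We determine exactly which semialgebraic sets of polynomial templates have a complete analysis (Theorem~\ref{t:poly}).
\item Beyond semialgebraic families, a geometric sequence of linear templates with rational ratio already excludes a complete analysis. A suitable sparser sequence does not (Theorem~\ref{t:seq}).
\end{itemize}
The negative results cover TVPI, logahedra with unbounded exponents, intersections of ellipses, and max-plus polyhedra. They make no assumption on how the analysis works. Every sound terminating verifier, whatever domain it uses internally, misses some program that has a safe invariant built from $\Gamma$.

\paragraph{Related Work}
Four lines of work are relevant.

\subsubsection*{Strategy Iteration}
Strategy iteration was brought to static analysis by Costan et al.\ \cite{CGGMP05}. Gawlitza and Seidl \cite{GS07} used it to compute least template invariants, and \cite{GM11} combined their method with SMT solving. Non-linear templates were treated through semidefinite relaxations \cite{AGG10,GS10}. These algorithms work with finitely many templates.

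\subsubsection*{Quantifier Elimination}
If the number of constraints in an invariant is bounded, then its existence is a sentence of real arithmetic, and hence decidable \cite{CSS03,Mon10,Mon19}. Our positive results rest on this known observation. Ranzato \cite{Ran20} studies the decidability of abstract invariants from an order-theoretic viewpoint. Completeness relative to a language of invariants appears in the work of Jhala and McMillan \cite{JM06}.

\subsubsection*{Undecidability}
Monniaux \cite{Mon19} proved that the existence of polyhedral invariants is undecidable for programs with a quadratic guard. Fijalkow et al.\ \cite{FLOOPW25} formulated the question for an arbitrary domain, named it the Monniaux problem, and proved undecidability for semilinear invariants.

The closest result is Monniaux's undecidability theorem for convex polyhedra and linear programs over $\mathbb Z$ or $\mathbb Q$ \cite{Mon26}. We take two ideas from it: the run of a counter machine is laid out along a parabola, and the distance from the parabola is measured by rewinding. That proof uses inequalities that involve all the variables, so it does not apply to smaller domains. Its programs are all safe, so it does not exclude a complete analysis. Our invariants need only two-dimensional sections of the constraints, which may be curved, and our negative instances are actually unsafe.

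\subsubsection*{Monotone Dynamics}
Smale \cite{Sma76} showed that arbitrary dynamics can be embedded into a competitive system of differential equations by adding a dominant term that depends on the sum of the coordinates. Section~\ref{s:machine} uses a piecewise linear version of his idea.

\section{Basics}

\paragraph{Notations}
Vectors are ordered componentwise, and $\one$ is the all-ones vector. A map is \emph{piecewise linear} if it is built from rational linear maps, $\min$ and $\max$.

\paragraph{Semialgebraic Sets}
A set is \emph{semialgebraic} if it is defined by a first-order formula over $(\R,+,\cdot,\le)$, possibly with real constants. We identify polynomials of bounded degree with their coefficient vectors. We use the following standard facts \cite{BPR06,BCR98}.
\begin{enumerate}
\item[(S1)] The theory of the reals has effective quantifier elimination. A non-empty set that is defined with algebraic constants contains a point with algebraic coordinates.
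\item[(S2)] A semialgebraic set is a finite disjoint union of images of open cubes under analytic semialgebraic embeddings. In particular, it is nowhere dense if it has no interior, and an infinite semialgebraic subset of $\R$ contains an interval.
\item[(S3)] In a semialgebraic family of sets, the dimension of a member is a first-order property of its parameter, and the finite members have bounded cardinality. If a semialgebraic map has an image of dimension $i$ and all its non-empty fibers have dimension $j$, then its domain has dimension $i+j$.
\item[(S4)] If an irreducible polynomial $Q$ does not divide a polynomial $R$, then their common zeros in $\R^r$ have dimension at most $r-2$.
\end{enumerate}

\paragraph{Affine Programs}
We use the programs of \cite{GM11}, with real algebraic coefficients. Statements act on a vector $x\in\R^n$ of variables. They are built from assignments $x:=Ax+b$ and guards $Ax\le b$ by sequential composition and non-deterministic choice. We write $\llbracket S\rrbracket X$ for the set of states that the statement $S$ can produce from states in $X$. A piecewise linear assignment can be written as a statement, with one guarded branch for each closed linear piece.

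A \emph{program} is a finite graph whose edges are labeled with statements. It has a start point $\st$, at which every state is possible, and an error point $\err$. A \emph{loop} is a program with one further point $1$ and the three edges $(\st,x:=x_0,1)$, $(1,S,1)$ and $(1,S',\err)$.

\paragraph{Constraint Languages}
A \emph{language} is a family $\Gamma$ of subsets of $\R^r$, called \emph{constraints}. It is \emph{semialgebraic} if its members are the sets $\{x\mid\Phi(a,x)\}$, where $\Phi$ is one formula and the real parameter vector $a$ ranges over the solutions of another, both with algebraic constants.

A \emph{$\Gamma$-set} in $\R^n$ is the empty set or a finite intersection of sets $\{x\mid(x_{i_1},\dots,x_{i_r})\in C\}$, with $C\in\Gamma$ and distinct indices $i_1,\dots,i_r$. The empty intersection is $\R^n$. A \emph{safe $\Gamma$-invariant} assigns a $\Gamma$-set $I[v]$ to each program point $v$ such that
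\[
I[\st]=\R^n,\qquad I[\err]=\emptyset,\qquad \llbracket S\rrbracket I[v]\subseteq I[v']\quad\text{for all edges }(v,S,v').
\]

\begin{definition}[Complete Analyses]
A \emph{complete analysis} for $\Gamma$ is an algorithm that terminates on every program, accepts if the program has a safe $\Gamma$-invariant, and rejects if $\err$ is reachable. We call $\Gamma$ \emph{hard} if there are fixed statements $S,S'$ such that no algorithm meets these requirements on the loops formed from $S$, $S'$ and a given initial state $x_0$.
\end{definition}

An algorithm that decides the existence of safe $\Gamma$-invariants is a complete analysis. So is one that decides abstract reachability, in the sense of \cite{GM11}, for any abstract domain that contains the $\Gamma$-sets. Hardness therefore makes both problems undecidable. It is also inherited by larger languages.

\begin{example}\label{e:run}
Our running examples are three languages in the plane. The octagon language has the constraints $\pm x_i\le d$ and $\pm x_1\pm x_2\le d$. The TVPI language has all closed half-planes. The disc language has all closed discs of radius $1$. All three are semialgebraic, convex and translation-invariant.
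\end{example}

We say that $\Gamma$ has \emph{bounded conjunctions} if there is a number $b$ such that every finite intersection of constraints equals the intersection of at most $b$ of them.

\begin{lemma}[cf.\ \cite{Mon10,Mon19}]\label{l:qe}
If $\Gamma$ is semialgebraic and has bounded conjunctions, then the existence of safe $\Gamma$-invariants is decidable.
\end{lemma}

\begin{proof}
At each program point, $b$ constraints for each of the at most $n^r$ tuples of variables suffice. The existence of suitable parameters is a first-order sentence, so (S1) applies.
\end{proof}

\section{Making a Counter Machine Monotone}\label{s:machine}

In this section we encode a counter machine so that upper bounds on the individual variables are enough to follow its run.

We fix a deterministic two-counter machine $M$ whose accepted and rejected inputs cannot be separated by a decidable set \cite{Min67,Rog67}. Its states $1,\dots,q_*$ are \emph{running}, state $q_*+1$ is \emph{rejecting}, and state $q_*+2$ is \emph{accepting}. We write a configuration as a vector $z=(z_0,z_1,z_2,z_3)$, where $z_0=1$, $z_1$ is the state, and $z_2,z_3\in\N$ are the counters. On input $j$ the machine starts in $(1,1,j,0)$. In state $q$ it computes $b=\min(z_{i(q)},1)$ for a counter $i(q)\in\{2,3\}$ and adds a vector $\Delta_{q,b}\in\mathbb Z^4$ to $z$. In the two halting states these vectors are $0$.

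For $y\in\R^5$ let $\bar y$ be the mean of its coordinates. We define linear maps $J:\R^4\to\R^5$ and $D:\R^5\to\R^4$ by
\[
Jz=(z_0,z_1,z_2,z_3,-z_0-z_1-z_2-z_3),\qquad Dy=(y_1-\bar y,\dots,y_4-\bar y).
\]
Then $Jz$ has mean $0$, $DJz=z$, and $D\one=0$.

\begin{lemma}\label{l:machine}
Let $B>1$ be rational. There are a power $\mu\ge10$ of $B$ and piecewise linear maps $F:\R^5\to\R^5$ and $\omega:\R^5\to\R$ such that the following holds, with $u_k:=\mu^{-k}$ and $\delta:=1/(40\mu^2)$.
\begin{enumerate}
\item $F$ and $\omega$ are monotone. For $\lambda\ge0$ and $c\in\R$ we have $F(\lambda y+c\one)=\lambda F(y)+c\one$ and $\omega(\lambda y+c\one)=\lambda\omega(y)+c$. In particular, $F$ is non-expansive for $\|\cdot\|_\infty$.
\item For an input $j$, let $k_0:=j+1$. For $k\ge k_0$, let $c_k$ be the configuration of $M$ after $k-k_0$ steps, and let $v_k:=u_k^2Jc_k/40$. Then $F(v_k)=v_{k+1}$, $\|v_k\|_\infty\le1/20$, and
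\[
\omega(v_k)=\begin{cases}
-\delta u_{k+1}^2&\text{if $c_k$ is running,}\\
-\delta u_k^2&\text{if $c_k$ is rejecting,}\\
0&\text{if $c_k$ is accepting.}
\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a state $q$ and $b\in\{0,1\}$ let
\[
\chi_{q,b}(z):=\max\bigl(0,\;z_0-|z_1-qz_0|-|\min(z_{i(q)},z_0)-bz_0|\bigr).
\]
On a configuration this is $1$ if the state is $q$ and the test gives $b$. Otherwise it is $0$. Let $g_q$ be $\mu^{-2}$, $1$ or $0$ according as $q$ is running, rejecting or accepting, and let
\[
\varphi(z):=z+\sum_{q,b}\chi_{q,b}(z)\Delta_{q,b},\qquad \psi(z):=\sum_{q,b}g_q\,\chi_{q,b}(z).
\]
These maps are positively homogeneous, and $\varphi$ maps each configuration to its successor. The maps $J\varphi D$ and $\psi D$ have a common Lipschitz constant $\Lambda$ from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. Since $0\le g_q\le1$, it can be chosen independently of $\mu$. We choose $\mu\ge10$ with $\mu^2\ge5\Lambda$ and set
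\[
F(y):=\bar y\,\one+\mu^{-2}J\varphi(Dy),\qquad \omega(y):=\bar y-\mu^{-2}\psi(Dy).
\]
When we pass from $y$ to $y'\ge y$, the mean grows by $\|y'-y\|_1/5$. The second summands change by at most this amount, so both maps are monotone. The two identities follow from homogeneity and $D\one=0$. Non-expansiveness follows from $y'\le y+\|y'-y\|_\infty\one$.

The values of $F(v_k)$ and $\omega(v_k)$ follow from $\bar v_k=0$ and $Dv_k=u_k^2c_k/40$. Finally, $\|v_{k_0}\|_\infty=u_{j+1}^2(j+2)/40\le1/20$. The norm does not increase afterwards, because $F$ is non-expansive and $F(0)=0$.
\end{proof}

\section{A Lower Bound for Languages with a Chart}\label{s:loop}

We now isolate a local property of a language that makes it hard. The language need not be semialgebraic.

\paragraph{Charts}
A \emph{profile} is one of the two increasing functions
\[
h(\sigma)=\sqrt{2\sigma+2}-1\qquad\text{and}\qquad h(\sigma)=(1+\sigma)/2\qquad(\sigma\ge0).
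\]
Both satisfy $h(1)=1$. Let $X:=[0,1]\times[0,2]$. For a profile $h$, a scale $u>0$ and an offset $a$, we set
\[
H(u,a):=\{(s,y)\in X\mid y\le u\,h(s/u^2)+ua\}.
\]
For $a=0$, the upper boundary of this set touches the parabola $y=\sqrt s$ at $(u^2,u)$.

\begin{lemma}\label{l:scales}
Let $|a|,|a'|\le1/10$ and $(s,y)\in X$.
\begin{enumerate}
\item If $y\le0.3\,u$, then $(s,y)\in H(u,a)$.
\item If $(s,y)\in H(u,a)$, $s\ge u^2/2$ and $0<u'\le u/10$, then $(s,y)\in H(u',a')$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement holds since $h\ge0.4$. For the second, let $\sigma=s/u^2\ge1/2$ and $\nu=u/u'\ge10$. For the first profile we have $h(\nu^2\sigma)/\nu\ge\sqrt{2\sigma}-0.1$ and $h(\sigma)\le\sqrt{2\sigma}+\sqrt3-2$. For the second profile we have $h(\nu^2\sigma)/\nu\ge5\sigma$. In both cases $h(\nu^2\sigma)/\nu\ge h(\sigma)+1/8$. Hence
\[
u'h(s/u'^2)+u'a'\ \ge\ u\,\bigl(h(\sigma)+1/8-1/100\bigr)\ \ge\ u\,h(\sigma)+ua\ \ge\ y.\qedhere
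\]
\end{proof}

\begin{definition}[Charts]
A \emph{chart} for $\Gamma$ consists of an injective affine map $\iota:\R^2\to\R^r$ with algebraic coefficients, a profile $h$, and a rational base $B>1$, subject to the following condition. Let $H=H(B^{-k},a)$ with $k\in\N$ and $|a|\le1$, and let $z\in X\setminus H$. Then there is a $C\in\Gamma$ such that $\iota^{-1}(C)$ contains $H$ and avoids a neighborhood of $z$ in $X$.
\end{definition}

Let $u=B^{-k}$, $|a|\le1$ and $\eps>0$. The points of $X$ with $y\ge u\,h(s/u^2)+u(a+\eps)$ form a compact set that is disjoint from $H(u,a)$. Finitely many constraints therefore suffice to exclude them. This gives a finite intersection $K(u,a)$ of constraints with
\begin{equation}\label{e:sandwich}
H(u,a)\ \subseteq\ X\cap\iota^{-1}(K(u,a))\ \subseteq\ H(u,a+\eps).
\end{equation}

\begin{theorem}\label{t:chart}
Every language with a chart is hard. The loop has $7r$ variables, and its coefficients are rational if those of $\iota$ are.
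\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{l:machine}, for the base $B$ of the chart.

\emph{The loop.} We first describe it on tuples $(s,y,t,w,p)$. A tuple is \emph{legal} if $s,t,p\in[0,1]$, $y\in[0,2]^5$ and $w\in[0,2]$. The body is a choice between four statements:
\[
\begin{array}{ll}
\textit{step:}&(s,y):=(s/\mu^2,\;F(y)/\mu)\\
\textit{copy:}&(t,w):=(s,\;\omega(y))\\
\textit{back:}&t\ge p;\ (t,w):=(\mu^2t,\;\mu w)\\
\textit{record:}&t=1;\ p:=(1-w)/\delta.
\end{array}
\]
The edge to $\err$ has the guard $t=1\wedge w\ge1$. Each of these five statements is preceded and followed by the guard that the tuple is legal. The program stores a tuple as
\[
\bigl(\iota(s,y_1),\dots,\iota(s,y_5),\ \iota(t,w),\ \iota(p,0)\bigr)\in\R^{7r}.
\]
This encoding is affine and injective, so the statements translate into affine statements on $\R^{7r}$. The legality guard becomes the guard that the state encodes a legal tuple. For an input $j$, the initial tuple is
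\[
s=p=u_{k_0}^2,\qquad y=u_{k_0}(\one+v_{k_0}),\qquad t=w=0.
\]

Informally, \textit{step} runs $M$ along the parabola $y=\sqrt s$ towards its apex. The statements \textit{copy} and \textit{back} carry the status of $M$ to $t=1$, where an affine guard can read it. The bound $p$ limits how deep a status may come from, and it keeps decreasing only while $M$ is running.

\emph{If $M$ accepts $j$, then $\err$ is reachable.} Suppose that $s=p=u_k^2$ and $y=u_k(\one+v_k)$. Executing \textit{copy} once and \textit{back} $k$ times gives $(t,w)=(1,1+\omega(v_k))$. If $c_k$ is accepting, then $w=1$ and we reach $\err$. If $c_k$ is running, then \textit{record} sets $p=u_{k+1}^2$, and \textit{step} restores our assumption for $k+1$. All these tuples are legal.

\emph{If $M$ rejects $j$, then there is a safe $\Gamma$-invariant.} Let $c_\ell$ be the first rejecting configuration. For $0\le k<k_0$ we put $v_k:=-\one/20$. Then
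\begin{equation}\label{e:run}
F(v_k)\le v_{k+1}\quad(0\le k<\ell),\qquad \omega(v_k)\le-\delta u_\ell^2\quad(0\le k\le\ell).
\end{equation}
We use \eqref{e:sandwich} with $\eps:=\delta u_\ell^2/(8\ell+8)$, and we set $b_k:=-\delta u_\ell^2+(2\ell+1-k)\eps$. The invariant at the loop head is the conjunction of
\begin{align*}
\iota(s,y_i)&\in K(u_k,\;v_{k,i}+k\eps)&&(0\le k\le\ell,\ 1\le i\le5),\\
\iota(t,w)&\in K(u_k,\;b_k)&&(0\le k\le\ell),\\
\iota(p,0)&\in K(u_\ell,\;-h(3/4)).
\end{align*}
This is a $\Gamma$-set. We call $k$ the \emph{level} of a condition. Because of the legality guards, only legal tuples need to be considered. By \eqref{e:sandwich}, we may assume each condition with $H$ in place of $K$ and the offset increased by $\eps$. We must establish it with $H$ and the original offset. All offsets in the first two lines, increased or not, have absolute value at most $1/10$. The third condition follows from $p\ge\frac34u_\ell^2$. It implies $p\ge\frac12u_\ell^2$, since $h(3/4)-h(1/2)>\eps$.

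The initial tuple satisfies the first line at level $k_0$ by definition. It does so at the lower levels by Lemma~\ref{l:scales}(1), and at the higher levels by Lemma~\ref{l:scales}(2). It satisfies the second line by Lemma~\ref{l:scales}(1), and the third since $k_0\le\ell$.

It remains to check, for each statement, the conditions on the variables that it changes. For $0\le k\le\ell$, the first line gives
\begin{equation}\label{e:bound}
y\ \le\ u_k\bigl(h(s/u_k^2)+(k+1)\eps\bigr)\one+u_kv_k.
\end{equation}
\begin{itemize}
\item \textit{step.} Let $(s',y')$ be the result, and let $k<\ell$. We have $s'/u_{k+1}^2=s/u_k^2$. We apply $F$ to \eqref{e:bound} and use Lemma~\ref{l:machine}(1) and \eqref{e:run}. This gives
\[
y'\le u_{k+1}\bigl(h(s'/u_{k+1}^2)+(k+1)\eps\bigr)\one+u_{k+1}v_{k+1},
\]
which is the condition at level $k+1$. Level $0$ follows from $y'_i\le2/\mu\le0.2$ and Lemma~\ref{l:scales}(1).
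\item \textit{copy.} Applying $\omega$ to \eqref{e:bound} shows that the new pair $(t,w)$ lies in $H(u_k,\omega(v_k)+(k+1)\eps)$. By \eqref{e:run} and $k\le\ell$, this offset is at most $b_k$.
\item \textit{back.} For $1\le k\le\ell$ we have $(t,w)\in H(u_k,b_k+\eps)=H(u_k,b_{k-1})$. Hence the result $(\mu^2t,\mu w)$ lies in $H(u_{k-1},b_{k-1})$. This covers the levels below $\ell$. The guard gives $\mu^2t\ge\mu^2p\ge u_{\ell-1}^2/2$. So level $\ell$ follows from level $\ell-1$ by Lemma~\ref{l:scales}(2).
\item \textit{record} and the edge to $\err$. If $t=1$, then level $0$ gives $w\le1+b_0+\eps=1-\frac34\delta u_\ell^2$. Thus the edge to $\err$ cannot be taken, and \textit{record} produces $p\ge\frac34u_\ell^2$.
\end{itemize}

Only the initial state depends on $j$. An algorithm as in the definition of hardness would therefore separate the accepted from the rejected inputs of $M$, which is impossible.
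\end{proof}

\begin{example}\label{e:trop}
The max-plus polyhedra \cite{AGG08} include the constraints $\max(x_1-a,x_2-b)\ge0$. The map $\iota(s,y)=(s,-y)$ gives a chart for them, with either profile and any base. Indeed, let $(s_0,y_0)\in X\setminus H$. Since $h$ is continuous and increasing, the constraint $s\ge s_0+\eta\vee y\le y_0-\eta$ contains $H$ for small $\eta>0$. It avoids a neighborhood of $(s_0,y_0)$. Hence this language is hard.
\end{example}

\section{Finding Charts}\label{s:walls}

In this section we show that a semialgebraic language has a chart as soon as its boundaries can be moved in two independent ways.

\begin{definition}[Walls]
A \emph{wall} of $\Gamma$ is an irreducible real polynomial $Q$, whose coefficient vector has Euclidean norm $1$, with the following property. There are a constraint $C$ and an open ball $U$ such that $U$ contains a zero of $Q$ with $\nabla Q\ne0$, and $C$ contains $U\cap\{Q<0\}$ and avoids $U\cap\{Q>0\}$. We write $\W(\Gamma)$ for the set of walls.
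\end{definition}

Let $\Gamma$ be defined by a quantifier-free formula. The boundary of a constraint lies in the zero sets of those polynomials of the formula that are non-zero for its parameter. By (S4), every wall divides such a polynomial. So walls have bounded degree. Their definition is then first-order, and $\W(\Gamma)$ is semialgebraic.

\begin{example}
We continue Example~\ref{e:run}. The walls of the octagon language are the lines in four directions, so $\dim\W=1$. The walls of the other two languages are all lines and all unit circles, respectively. In both cases $\dim\W=2$. The same holds for the centered ellipses $ax_1^2+bx_2^2\le1$ with $a,b>0$.
\end{example}

\begin{lemma}\label{l:find}
Let $\Gamma$ be a semialgebraic language, possibly defined with arbitrary real constants. If $\dim\W(\Gamma)\ge2$, then $\Gamma$ has a chart with rational coefficients.
\end{lemma}

\begin{proof}
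By (S2) there is a smooth semialgebraic immersion $(\alpha,\beta)\mapsto Q^{\alpha,\beta}$ of an open square into $\W(\Gamma)$, whose values all have the same degree. The ball in the definition of a wall can be given a rational center and radius. For each such ball, the pairs $(\alpha,\beta)$ that can use it form a semialgebraic set. These countably many sets cover the square, so by (S2) and Baire's theorem one of them has an interior point. We may thus assume that a single ball $U$ serves for all $(\alpha,\beta)$ near $(0,0)$.

\emph{Choosing a plane.} Let $Q=Q^{0,0}$, and let $R_1,R_2$ be the derivatives of $Q^{\alpha,\beta}$ with respect to $\alpha$ and $\beta$ at $(0,0)$. They are linearly independent and have degree at most $\deg Q$. They are orthogonal to $Q$, because walls have norm $1$. Hence $Q$ divides no non-trivial linear combination of them. By (S4), no such combination vanishes on a non-empty open part of the hypersurface $\{x\in U\mid Q(x)=0,\ \nabla Q(x)\ne0\}$.

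This hypersurface therefore has a connected open part on which $R_1\ne0$ and $R_2/R_1$ is not constant. In that part we choose a point $z$ and a tangent vector $e$ along which $R_2/R_1$ has non-zero derivative. Let $e':=-\nabla Q(z)$. We work in the plane of the points $z+\xi e+\zeta e'$.

\emph{Prescribing a point and a slope.} By the implicit function theorem there is a rectangle around the origin in which, for small $(\alpha,\beta)$, the polynomial $Q^{\alpha,\beta}$ is negative above and positive below a smooth graph $\zeta=g(\xi,\alpha,\beta)$. At the origin we have $g=g_\xi=0$ and $g_\alpha\ne0$. Along the graph for $\alpha=\beta=0$ we have $g_\beta/g_\alpha=R_2/R_1$. Therefore
\[
g_\alpha g_{\beta\xi}-g_\beta g_{\alpha\xi}=g_\alpha^2\,\partial_e(R_2/R_1)\ne0
\]
at the origin, and $(\xi,\alpha,\beta)\mapsto(\xi,g,g_\xi)$ is a local diffeomorphism onto a neighborhood of $0$.

We now replace $z,e,e'$ by sufficiently close rational vectors. By the implicit and inverse function theorems with parameters, the graphs persist, and the image of this map still contains a neighborhood of $0$. Hence there are rational numbers $\eta,\Lambda>0$ with the following property. For all $\xi_0,\zeta_0,\tau\in[-\eta,\eta]$, there are a constraint and a function $g$ on $[-\eta,\eta]$ with
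\[
g(\xi_0)=\zeta_0,\qquad g'(\xi_0)=\tau,\qquad|g''|\le\Lambda,
\]
such that, within $[-\eta,\eta]^2$, the constraint contains all points above the graph of $g$ and none below it.

\emph{Rescaling.} Choose a rational $\lambda>0$ such that $2\lambda$, $2\Lambda\lambda^2$ and $4\Lambda\lambda$ are at most $\eta$, and let
\[
\iota(s,y):=z+\lambda y\,e+\Lambda\lambda^2s\,e'.
\]
In these coordinates the graphs have the form $s=\hat g(y)$ with $|\hat g''|\le1$. At any $y_0\in[0,2]$ we can prescribe any value in $[0,2]$ and any slope in $[0,4]$.

We take the first profile and $B=2$. For $0<u\le1$ and $|a|\le1$,
\[
H(u,a)=\{(s,y)\in X\mid s\ge\pi(y)\},\qquad\text{where }\pi(y):=\tfrac12(y+u-ua)^2-u^2.
\]
On $[0,2]$ we have $0\le\pi'\le4$ and $\pi''=1$. Let $(s_0,y_0)\in X\setminus H(u,a)$. Choose a constraint with $s_0<\hat g(y_0)<\min(\pi(y_0),2)$ and $\hat g'(y_0)=\pi'(y_0)$. It avoids a neighborhood of $(s_0,y_0)$. The function $\pi-\hat g$ is convex and has a positive minimum at $y_0$, so the constraint contains $H(u,a)$.
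\end{proof}

A constraint may be confined to an affine subspace and have its walls there. For an injective affine map $\kappa:\R^e\to\R^r$, we therefore also consider the language $\Gamma_\kappa:=\{\kappa^{-1}(C)\mid C\in\Gamma\}$. We can now state the main lower bound.

\begin{theorem}\label{t:walls}
Let $\Gamma$ be semialgebraic. If $\dim\W(\Gamma_\kappa)\ge2$ for some $\kappa$, then $\Gamma$ is hard. If $\dim\W(\Gamma)\ge2$, then the loop can be chosen with rational coefficients.
\end{theorem}

\begin{proof}
By (S3) the hypothesis is a first-order property of $\kappa$. By (S1) it holds for some $\kappa$ with algebraic coefficients. Lemma~\ref{l:find} gives a rational chart $\iota$ for $\Gamma_\kappa$. Then $\kappa\circ\iota$ is a chart for $\Gamma$, and Theorem~\ref{t:chart} applies. For the second claim, take $\kappa$ to be the identity.
\end{proof}

In particular, the TVPI language and the disc language are hard. In a language that is not hard, the one remaining parameter plays the role of the bound in a template constraint:

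\begin{corollary}\label{c:levels}
Let $\Gamma$ be semialgebraic and have a complete analysis. Then there are a non-zero polynomial $P$ and semialgebraic partial functions $f_1,\dots,f_m$ from $\R^r$ to $\R$ such that every wall $Q$ satisfies
\[
\{Q=0\}\setminus\{P=0\}=\{f_1=d\}\cup\dots\cup\{f_m=d\}\qquad\text{for some }d\in\R.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{t:walls} and (S2), $\W(\Gamma)$ consists of finitely many points and analytic arcs. So it has a semialgebraic injection $\nu$ into $\R$. Let $P$ be the product of one wall from each arc. If $P(x)\ne0$, then $Q\mapsto Q(x)$ is analytic, semialgebraic and not identically zero on each arc. Hence only finitely many walls vanish at $x$, and by (S3) their number has a uniform bound $m$. Let $f_i(x)$ be the $i$-th smallest of their images under $\nu$.
\end{proof}

The next two sections also use the following observation.

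\begin{lemma}\label{l:few}
Let $\dim\W(\Gamma)\le1$. Up to non-zero factors and additive constants, there are only finitely many polynomials $q$ such that a scalar multiple of $q-c$ is a wall for infinitely many $c\in\R$.
\end{lemma}

\begin{proof}
Consider the map on $\W(\Gamma)$ that deletes the constant term and rescales to norm $1$. Each such $q$ yields an infinite fiber, and inequivalent $q$ yield different fibers. By (S3), infinitely many infinite fibers would give $\dim\W(\Gamma)\ge2$.
\end{proof}

\section{Classifying Convex Domains}

A language is \emph{translation-invariant} if every translate of a constraint is a constraint. For convex languages of this kind, the lower bound is exact.

\begin{theorem}\label{t:convex}
Let $\Gamma$ be a translation-invariant semialgebraic language whose constraints are convex. The following statements are equivalent, and if they fail, then $\Gamma$ is hard.
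\begin{enumerate}
\item $\Gamma$ has a complete analysis.
\item The existence of safe $\Gamma$-invariants is decidable.
\item $\Gamma$ has bounded conjunctions.
\item There is an $m$ such that every linear subspace $L\subseteq\R^r$ has a matrix $T_L$ with at most $m$ rows and the following property. If $A$ is a translate of $L$, $C\in\Gamma$, and $C\cap A$ has non-empty interior in $A$, then the closure of $C\cap A$ is $\{x\in A\mid T_Lx\le d\}$ for some vector $d$ over $\R\cup\{\infty\}$.
\end{enumerate}
\end{theorem}

The subspaces in statement 4 account for affine equalities, as in Karr's domain \cite{Kar76}. These may have arbitrary coefficients.

\begin{proof}
Statement 3 implies 2 by Lemma~\ref{l:qe}, and 2 implies 1. If 1 holds, then $\Gamma$ is not hard.

\emph{If $\Gamma$ is not hard, then 4 holds.} Let $L$ have dimension $e\ge1$, and let $\kappa:\R^e\to L$ be a linear bijection. By Theorem~\ref{t:walls}, $\dim\W(\Gamma_\kappa)\le1$.

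Let $Q$ be a wall of $\Gamma_\kappa$. Every translate $Q(x-v)$, rescaled to norm $1$, is again a wall. Translation preserves the terms of highest degree. So the fibers of this map from vectors to walls are the cosets of the group $V=\{v\mid Q(x-v)=Q(x)\text{ for all }x\}$. By (S3), $\dim V\ge e-1$. If $v\in V$, then $Q(x-\lambda v)=Q(x)$ for all integers $\lambda$, and hence for all real $\lambda$. Thus $V$ is a linear subspace, and $Q$ is a polynomial in a single linear form. Being irreducible and having a real zero, $Q$ has degree $1$.

By Lemma~\ref{l:few}, the walls have only finitely many unit normals. We take them as the rows of a matrix $T$. By (S3), their number is bounded independently of $\kappa$.

Now let $K\in\Gamma_\kappa$ have non-empty interior, and let $P$ be the least set of the form $\{x\mid Tx\le d\}$ that contains $K$. The boundary $\partial K$ lies in the zero sets of the pairwise non-proportional irreducible factors $Q_1,\dots,Q_l$ of the non-zero polynomials that define $K$. By (S4), the points that lie on two of these zero sets, or are singular on one, have dimension at most $e-2$. By convexity, $\partial K$ is empty or a topological manifold of dimension $e-1$. The remaining points are therefore dense in it.

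Near such a point only one $Q_i$ vanishes, and membership in $K$ is constant on each side of its zero set. The point is a limit of interior and of exterior points of $K$, so a multiple of $Q_i$ is a wall. This wall is a hyperplane whose outer normal is a row of $T$, and by convexity it supports $K$. Hence the point lies in $\partial P$. By density, $\partial K\subseteq\partial P$. The interior of $P$ is connected, meets $K$ and avoids $\partial K$. So it is contained in $K$, and $P$ is the closure of $K$. Translation invariance extends this to the translates of $L$.

\emph{Statement 4 implies 3.} We may assume that no row of $T_L$ vanishes on $L$. We show by induction on $e$ that there is a number $b_e$ with the following property. For every affine subspace $A$ of dimension $e$, every finite set of constraints has a subset of size at most $b_e$ with the same intersection inside $A$. We can take $b_0=1$.

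Let $e\ge1$. If one of the sets $C\cap A$ has empty interior in $A$, then it lies in a hyperplane $A'$ of $A$. We keep $C$ and $b_{e-1}$ constraints for $A'$.

Otherwise, let $L$ be the direction of $A$. Inside $A$, each given constraint $C$ lies between $\{T_Lx<d_C\}$ and $\{T_Lx\le d_C\}$ for some $d_C$, where $<$ is strict in every row. Let $d$ be the componentwise minimum of the $d_C$. For each row we keep a constraint that attains this minimum. The intersection of the kept constraints lies in $\{T_Lx\le d\}$, and the intersection of all constraints contains $\{T_Lx<d\}$. The two can thus differ only on at most $m$ hyperplanes of $A$. For each of these we keep $b_{e-1}$ further constraints. So $b_e=(m+1)(1+b_{e-1})$ works in both cases.
\end{proof}

\section{Classifying Polynomial Templates}

For a set $\T$ of polynomials in $r$ variables, let $\Gamma(\T)$ consist of the constraints $t(x)\le d$ with $t\in\T$ and $d\in\R$. These constraints need be neither convex nor translation-invariant. They have a second source of hardness, which is already visible in the templates $-(x-c)^2$, $c\in\R$: they can cut arbitrarily many small holes into a segment.

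\begin{lemma}\label{l:holes}
Let $\iota:\R\to\R^r$ be injective and affine, with rational coefficients. Assume that for every compact $A\subseteq[0,2]$ and every $z\in[0,2]\setminus A$ there is a $C\in\Gamma$ such that $\iota^{-1}(C)$ contains $A$ and avoids a neighborhood of $z$. Then $\Gamma$ is hard.
\end{lemma}

\begin{proof}
We use Lemma~\ref{l:machine} with $B=2$. The loop stores $y\in[0,2]^5$ as $(\iota(y_1),\dots,\iota(y_5))$. Both the body and the edge to $\err$ first test that the state has this form and that $y_i\le2y_{i'}$ for all $i,i'$. Write $Dy=(z_0,\dots,z_3)$. The body then tests $z_1\le(q_*+\frac12)z_0$ and executes $y:=F(y)/\mu$. The edge to $\err$ tests $z_1\ge(q_*+\frac32)z_0$.

Let $y^{(k)}:=u_k(\one+v_k)$, and let the loop start in $y^{(k_0)}$. The vector $Dy^{(k)}$ is a positive multiple of $c_k$. So the loop follows the run of $M$, and it reaches $\err$ if $M$ accepts.

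Suppose instead that $c_\ell$ is the first rejecting configuration. For $k_0\le k\le\ell$, let $Y_k$ be the closed cube of radius $(k+1)\eps u_k$ around $y^{(k)}$. Neither test on $Dy$ is tight at any $y^{(k)}$. We can therefore choose $\eps>0$ such that both tests are constant on each $Y_k$, and such that $(\ell+1)\eps\le1/20$.

By compactness there is, for each $i$, a finite conjunction of constraints on $\iota(y_i)$ with two properties. It admits all values within distance $k\eps u_k$ of some $y_i^{(k)}$. In $[0,2]$, it admits only values within distance $(k+1)\eps u_k$ of some $y_i^{(k)}$. We take these five conjunctions as the invariant.

The values admitted for an index $k$ lie in $[0.9u_k,1.1u_k]$. Since $\mu\ge10$, the guards $y_i\le2y_{i'}$ force the same $k$ for all five coordinates, and so $y\in Y_k$. Hence the edge to $\err$ cannot be taken, and the body can be executed only if $k<\ell$. As $F$ is non-expansive, its result is then within distance $(k+1)\eps u_{k+1}$ of $y^{(k+1)}$, and is admitted. So the invariant is safe, and we conclude as in Theorem~\ref{t:chart}.
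\end{proof}

We also need a consequence of Bertini's theorem \cite[Theorem 1 and Corollary 1]{AP07}. Every non-constant real polynomial $t$ can be written as $f\circ q$, with real polynomials $f$ in one variable and $q$ in $r$ variables, such that $q-c$ is irreducible for all but finitely many $c$.

\begin{theorem}\label{t:poly}
Let $\T$ be a set of non-constant polynomials of bounded degree that is semialgebraic and defined with algebraic constants. For $\Gamma=\Gamma(\T)$, statements 1--3 of Theorem~\ref{t:convex} are equivalent to each other and to the following statement. If they fail, then $\Gamma$ is hard.
\begin{enumerate}
\item[$4'$.] There are polynomials $q_1,\dots,q_m$ and a finite set $Z\subseteq\R$ such that every $t\in\T$ has the form $f\circ q_i$, where $f$ is a univariate polynomial all of whose local maxima in the interior of $q_i(\R^r)$ are attained at points of $Z$.
\end{enumerate}
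\end{theorem}

\begin{proof}
As before, two implications remain. Let $E_i$ denote the interval $q_i(\R^r)$.

\emph{If $\Gamma$ is not hard, then $4'$ holds.} By Theorem~\ref{t:walls}, $\dim\W(\Gamma)\le1$. Write $t\in\T$ as $f\circ q$ as above. As $z$ ranges over the non-empty open set where $\nabla t\ne0$, the number $c=q(z)$ takes infinitely many values. At these points $f'(c)\ne0$ and $\nabla q(z)\ne0$. Whenever $q-c$ is irreducible, the constraint $t\le t(z)$ thus shows that a multiple of $q-c$ is a wall. By Lemma~\ref{l:few}, finitely many polynomials $q_1,\dots,q_m$ serve for all $t\in\T$.

Let $Z_i$ be the set of interior points of $E_i$ at which some $f$ with $f\circ q_i\in\T$ has a local maximum. This set is semialgebraic. Suppose that it is infinite, and hence uncountable. For $k\ge1$, let $Z_{i,k}$ consist of those $c\in Z_i$ for which such an $f$ satisfies $f(c')<f(c)$ whenever $0<|c'-c|\le1/k$. These semialgebraic sets cover $Z_i$. One of them is infinite, and so contains an open interval $E$ of length at most $1/k$.

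The set $q_i^{-1}(E)$ is open and non-empty. It contains a segment $\iota([0,2])$ with rational end points on which $q_i$ is strictly monotone. For each $z\in[0,2]$ there is then a $t\in\T$ such that $z$ is the only maximizer of $t\circ\iota$ on $[0,2]$. If $A$ is compact and avoids $z$, then the constraint $t\le d$, with $d$ slightly below $t(\iota(z))$, is as required in Lemma~\ref{l:holes}. So $\Gamma$ is hard, a contradiction. Thus $Z:=Z_1\cup\dots\cup Z_m$ is finite.

\emph{Statement $4'$ implies 3.} The complement of a constraint $f\circ q_i\le d$ is the preimage under $q_i$ of $\{c\in E_i\mid f(c)>d\}$. Consider a connected component of this set that is neither an initial nor a final segment of $E_i$. At both of its ends $f$ equals $d$. It therefore contains a local maximizer, which is a point of $Z$.

Given finitely many constraints, we keep for each $i$ one with the largest initial component and one with the largest final component. For each $c\in Z$ we also keep two constraints whose components through $c$ reach farthest to the left and to the right. These at most $m(2|Z|+2)$ constraints exclude every point that any of the given constraints excludes.
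\end{proof}

\section{Sequences of Templates}

For a semialgebraic set of linear templates, Theorem~\ref{t:poly} says that a complete analysis exists if and only if there are finitely many directions. We finally look at infinite sequences of directions, which are not semialgebraic.

\begin{theorem}\label{t:seq}
\begin{enumerate}
\item For every rational $B>1$, the language of the constraints $x_1+B^kx_2\le d$, with $k\in\N$ and $d\in\R$, is hard.
\item There is a computable sequence of integers $0<\lambda_1<\lambda_2<\cdots$ such that the language of the constraints $\pm x_1\le d$ and $\pm x_1\pm\lambda_kx_2\le d$ has a complete analysis.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement, take the second profile, the base $B$, and $\iota(s,y)=(y,-s/2)$. With $u=B^{-k}$, the set $H(u,a)$ is given in $X$ by $y-B^ks/2\le u(\frac12+a)$. This is the preimage of a closed constraint. We thus have a chart, and Theorem~\ref{t:chart} applies.

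For the second statement, let $\Delta(\lambda_1,\dots,\lambda_k)$ be the language of all subsets of $\R^2$ that are downward closed for one of the following total preorders:
\begin{itemize}
\item the preorder given by one of the linear forms $\pm x_1$ and $\pm x_1\pm\lambda_ix_2$, $i\le k$;
\item the lexicographic order on one of the pairs $(\pm x_2,\pm x_1)$.
\end{itemize}
This language is semialgebraic, uniformly in the $\lambda_i$. The constraints of each preorder form a chain, so one constraint per preorder and pair of variables suffices in an invariant.

Let $G_1,G_2,\dots$ be an effective enumeration of all programs, and suppose that $\lambda_1,\dots,\lambda_{k-1}$ have been chosen. For $m\le k$, let $S_m$ be the set of all $\lambda$ such that $G_m$ has a safe $\Delta(\lambda_1,\dots,\lambda_{k-1},\lambda)$-invariant. By (S1) we can compute $S_m$ as a finite union of intervals. Let $\lambda_k$ be the least positive integer that exceeds the earlier $\lambda_i$ and all finite end points of $S_1,\dots,S_k$.

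Suppose that $\lambda_k\in S_m$ for some $m\le k$. Then $G_m$ has a safe invariant for every $\lambda\ge\lambda_k$, and we choose one for each. For each program point, preorder and pair of variables, we form the set of points that belong to the chosen constraint for all sufficiently large $\lambda$. This operation commutes with finite intersections and preserves the conditions on a safe invariant. For the preorders that do not depend on $\lambda$, it yields downward closed sets again. For the form $\pm x_1\pm\lambda x_2$, it yields a set that is downward closed for the corresponding lexicographic order. Hence $G_m$ has a safe $\Delta(\lambda_1,\dots,\lambda_{k-1})$-invariant.

The analysis accepts $G_m$ if and only if $G_m$ has a safe $\Delta(\lambda_1,\dots,\lambda_{m-1})$-invariant. This is decidable by Lemma~\ref{l:qe}, and it implies that $\err$ is unreachable. A safe invariant in the language of the theorem uses only finitely many $\lambda_k$. By the previous paragraph, those with $k\ge m$ can be removed one at a time, starting with the largest. So the analysis is complete.
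\end{proof}

\section{Conclusion}

We have shown that the restriction to finitely many templates in \cite{GM11} is not an artifact of strategy iteration. Among the convex, translation-invariant semialgebraic languages, only linear templates combined with affine equalities allow a complete analysis of affine programs. For semialgebraic sets of polynomial templates we gave a corresponding exact criterion. For arbitrary semialgebraic languages, a second parameter in the walls already defeats every sound terminating analysis on one fixed loop.

Several questions remain open. By Example~\ref{e:trop}, one-parameter walls do not guarantee a complete analysis in general, and we have no exact criterion outside the two classes above. We do not know where the boundary between the two cases of Theorem~\ref{t:seq} lies; the templates $x_1+k!\,x_2$ are a test case. Finally, our loops contract towards a point, so the proofs do not apply to integer variables.

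\end{document}
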